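# Truthful Interval Covering: A Tight $\sqrt{\log n}$ Bound for the Social Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Truthful Interval Covering, each of $n$ agents has an interval on the line whose position is private, and a mechanism without money places a unit-length covering interval. We determine, up to a constant factor, how well randomized truthful mechanisms can approximate the *social welfare*, the total covered length. For unit-length agents the answer is $\Theta(\sqrt{\log n})$, whereas the previous guarantee was linear in $n$. More generally, with $k\le n$ covering intervals and known agent lengths of at most $1$, the optimal ratio is $\Theta(1+\sqrt{\log(n/k)})$. Our mechanism is universally truthful, and our lower bound holds for every mechanism that is truthful in expectation. We also show that the *social cost*, the total uncovered length, behaves very differently. For fixed $k$, every truthful-in-expectation mechanism has ratio $\Omega(n/\log n)$ if the known lengths may be unequal, or if all lengths are $1$ and $k\ge3$. For one covering interval and unequal lengths of at most $1$, this bound is tight up to the logarithmic factor.

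## 1 Introduction

The *Truthful Interval Covering (TIC)* problem was introduced by Deligkas, Filos-Ratsikas and Voudouris [2024]. A public service, such as a power generator, can be offered during an interval of length $1$. Each of $n$ agents needs the service during an interval of her own, and benefits from the overlap of the two. The planner has to ask the agents where their intervals are, and cannot use payments to discourage them from lying.

Most of what is known about TIC concerns the *social cost*, the amount of demand that is left uncovered. This objective says little when the service is scarce. If the best placement meets one percent of the demand, then serving nobody is already a $1.02$-approximation. The informative question in this regime is how much demand *is* met, which is the *social welfare*.

Maximizing the welfare requires finding a place where many agents are concentrated, even if they form a small minority. Deligkas et al. show that the median achieves ratio $n/2$, and note that deterministic truthful mechanisms can do essentially no better. They list the welfare objective and multiple covering intervals among their open directions, and also raise the case of unequal lengths. We ask what randomization can achieve in these settings.

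### 1.1 Our Contribution

We allow $k\le n$ unit covering intervals. Throughout, the lengths of the agents' intervals are known and at most $1$.

- Our main result is that the optimal approximation ratio for the social welfare is
$$\Theta\big(1+\sqrt{\log(n/k)}\big).$$
In Section 3 we achieve this ratio with a universally truthful mechanism. In Section 4 we prove a matching lower bound for all truthful-in-expectation mechanisms, using only unit-length agents. In particular, the optimal ratio in the original model is $\Theta(\sqrt{\log n})$ under both notions of truthfulness.

- In Section 5 we show that the constant approximations known for the social cost extend neither to unequal lengths nor to three or more covering intervals. In both cases every truthful-in-expectation mechanism has ratio $\Omega((n-k)/\log(n-k))$. For $k=1$ we give a deterministic truthful mechanism with ratio $n-1$.

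We have not tried to optimize the constants.

### 1.2 Related Work and Discussion

TIC belongs to approximate mechanism design without money [Procaccia and Tennenholtz, 2013]; see the survey of Chan et al. [2021]. For one covering interval and unit lengths, Deligkas et al. [2024] prove a tight deterministic ratio of $2-2/n$ for the social cost, and a randomized upper bound of $5/3$. Voudouris [2026] shows that the best lottery over order statistics has ratio $\frac32-\frac1{2\lfloor n/2\rfloor}$, and proves a lower bound of $9/8$ for universally truthful mechanisms.

Such lotteries do poorly for the welfare. Split the ranks into $\sqrt n$ consecutive blocks of equal size. Some block is chosen with probability at most $1/\sqrt n$. If its agents coincide and all others are isolated, the lottery has welfare at most $2$, while the optimum is $\sqrt n$.

In facility location on the line, randomization gives a constant approximation of the social cost for two facilities [Lu et al., 2010], and ratio $n$ for any number of facilities with concave costs [Fotakis and Tzamos, 2013]. There, an agent uses only her nearest facility, whereas in TIC several intervals can cover her jointly. Truthful cake sharing [Bei et al., 2022] also selects a common set for all agents, but that set need not be connected.

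Several of our tools have well-known origins. The noisy scores of our mechanism are in the spirit of the exponential mechanism [McSherry and Talwar, 2007], and its candidate positions form a hard-core process [Matérn, 1960]. The welfare lower bound is reminiscent of packing arguments in differential privacy [Hardt and Talwar, 2010] and of the role of exponential priors in money burning [Hartline and Roughgarden, 2008]. The main new ingredient of the upper bound is an inequality relating the number of agents that an interval *touches* to the amount by which it covers them.

## 2 The Setting

Agent $i\in\{1,\dots,n\}$ has an interval $I_i$ with known length $\ell_i\in(0,1]$ and private midpoint $x_i\in\mathbb R$. An outcome consists of $k\le n$ unit intervals, and we denote their union by $C$. The agent has utility $|I_i\cap C|$ and cost $|I_i\setminus C|$. The social welfare and the social cost are
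$$\mathrm{SW}(C)=\sum_i|I_i\cap C|,\qquad \mathrm{SC}(C)=\sum_i|I_i\setminus C|.$$

A mechanism maps the reported midpoints to a possibly random outcome. It may depend on the agents' identities and lengths. We write $\mathrm{OPT}$ for the optimal value of the objective under discussion. A mechanism has approximation ratio at most $\rho$ for the welfare if $\mathbb E[\mathrm{SW}]\ge \mathrm{OPT}/\rho$ on every instance, and for the cost if $\mathbb E[\mathrm{SC}]\le\rho\cdot\mathrm{OPT}$ on every instance.

A mechanism is *truthful in expectation* if no agent can increase her expected utility by misreporting, whatever the others report. It is *universally truthful* if it is a report-independent distribution over deterministic truthful mechanisms. The second property implies the first.

Our lower bounds use the following standard fact, called partial group strategyproofness by Lu et al. [2010].

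**Lemma 2.1.** *In a truthful-in-expectation mechanism, agents with the same true interval cannot increase their expected utility by misreporting jointly.*

*Proof.* Change their reports one at a time. At each step, an agent with the common true interval $I$ moves from the truth to a lie, so $\mathbb E|I\cap C|$ does not increase. ∎

## 3 Social Welfare: A Randomized Mechanism

We identify a point $y$ with the covering interval $C(y)=[y-\frac12,y+\frac12]$. Let
$$r_i=\frac{1+\ell_i}{2}\in\left(\tfrac12,1\right],\qquad R_i=(x_i-r_i,\;x_i+r_i).$$
Agent $i$ has positive utility for $C(y)$ exactly when $y\in R_i$. We then say that she *touches* $y$, and we have
$$|I_i\cap C(y)|=\min\{\ell_i,\ r_i-|y-x_i|\}\ \ge\ \ell_i\,(r_i-|y-x_i|).\tag{1}$$

Fix the parameters
$$L=2+\sqrt{\log_2(n/k)},\qquad \beta=L^2,\qquad \lambda=\frac1{4L+4}.$$
Let $d_i(y)$ be the distance from $y$ to $R_i$, and let $K_i(y)=\big(\max\{0,1-d_i(y)/L\}\big)^2$. Define
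$$w(y)=\mathrm{SW}(C(y)),\qquad m(y)=\sum_{i:\,y\in R_i}\ell_i,\qquad s(y)=\sum_i\ell_iK_i(y).$$
Thus $m$ is the weight of the agents who touch $y$, and $s$ is a smoothed version of it. We have $w\le m\le s$, and $s$ is continuous with compact support.

**Definition 3.1 (Sparse-Plurality).**

1. Sample a Poisson process $\Pi$ of rate $\lambda$ on $\mathbb R$. Give each $y\in\Pi$ two independent marks $\alpha_y,\gamma_y$, uniform in $(0,1)$. Call $y$ a *candidate* if no other point of $\Pi$ is within distance $2L+2$ of it.
2. Using the reports, give each $y\in\Pi$ the score
$$\sigma(y)=\min\big\{s(y)\,\alpha_y^{-1/\beta},\ m(y)/\gamma_y\big\}.$$
3. Center the covering intervals at the $k$ candidates with the highest scores. Break ties in favor of candidates closer to the origin.

Almost surely there are infinitely many candidates and only finitely many have a positive score, so the outcome is well defined.

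Sparse candidates make truthfulness easy, because each agent cares about at most one of them. The difficulty is that an agent who barely touches a candidate supports it as strongly as one who is fully covered. Among many candidates, the most popular could therefore have almost no welfare. The first term of the score prevents the chance of winning from being concentrated on a very short range of positions. The second term penalizes positions that lie between groups of agents and touch few of them.

**Theorem 3.2.** *For known lengths of at most $1$ and $k\le n$, Sparse-Plurality is universally truthful and has approximation ratio $O(1+\sqrt{\log(n/k)})$ for the social welfare.*

We begin with truthfulness.

**Lemma 3.3.** *Sparse-Plurality is universally truthful.*

*Proof.* Fix $\Pi$, the marks, and the reports of all agents other than $i$. If $i$ touches no candidate, her utility is zero whatever she reports.

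Otherwise, suppose she touches the candidate $y$. Since $K_i$ vanishes at distance $L+1$ or more from $x_i$, her truthful report contributes nothing to $s$ or $m$ at any other candidate. In particular, her utility depends only on whether $y$ is selected. Her truthful report contributes $\ell_i$ to both $s(y)$ and $m(y)$, which is the most that any report can contribute. A lie can thus only lower the score of $y$ and raise the scores of the other candidates. ∎

For the approximation ratio, observe that a point at $y$ has score greater than $T>0$ with probability
$$\varphi_T(y)=\min\{1,(s(y)/T)^\beta\}\cdot\min\{1,m(y)/T\}.$$

**Lemma 3.4.** *If $\lambda\int\varphi_T\le k/2$, then $\mathbb E[\mathrm{SW}]\ge\frac{\lambda}{2e}\int\varphi_T\,w$.*

*Proof.* The Mecke equation [Last and Penrose, 2017, Theorem 4.1] states that, for nonnegative measurable $f$,
$$\mathbb E\sum_{y\in\Pi}f(y,\Pi)=\lambda\int\mathbb E f(y,\Pi\cup\{y\})\,dy,$$
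where the added point receives fresh marks. The selected intervals are disjoint, so
$$\mathbb E[\mathrm{SW}]=\lambda\int w(y)\Pr\big[y\text{ is selected from }\Pi\cup\{y\}\big]\,dy.$$
The point $y$ is selected if the following three independent events occur.

- Its score exceeds $T$. This has probability $\varphi_T(y)$.
- No point of $\Pi$ is within distance $2L+2$ of $y$. This has probability $1/e$.
- Fewer than $k$ points at distance more than $2L+2$ from $y$ have score greater than $T$. The expected number of such points is at most $k/2$, so this has probability at least $1/2$. ∎

It remains to bound $\int\varphi_Tw$ from below. For the next three lemmas, fix $T>0$ and write
$$\hat m=\min\{m,T\},\qquad \theta=1-1/L^2\ge 3/4.$$
We first show that around a high value of $s$ there must be a substantial amount of touching.

**Lemma 3.5.** *Let $0<t\le T$. Let $J=(p,q)$ be a connected component of $\{s>\theta t\}$ that contains a point $y_0$ with $s(y_0)>t$. Then*
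$$\int_J\hat m\ \ge\ \frac{t}{40L}\max\{4,|J|\}.$$

*Proof.* We distinguish three cases.

**Case 1: $|J|>20L$.** Then $J$ contains at least $|J|/(5L)$ disjoint open windows of length $4L$. Let $z$ be the center of one of them. The agents with $K_i(z)>0$ have total length $\Lambda\ge s(z)>3t/4$. Their sets $R_i$ lie inside the window, because $L+2\le2L$.

Let $m'$ be their contribution to $m$. Since $m'\le\Lambda$, we have $\hat m\ge m'\min\{\Lambda,T\}/\Lambda$. Since $|R_i|>1$, we have $\int m'\ge\Lambda$. The integral of $\hat m$ over the window is therefore at least $\min\{\Lambda,T\}\ge3t/4$. Summing over the windows proves the claim.

**Case 2: $|J|\le20L$ and $m(y)>2T$ for some $y\in J$.** By symmetry, assume that the agents who touch $y$ and have $x_i\ge y$ have total length more than $T$. They all touch every point of $[y,y+\frac12]$. On this segment $s\ge m>T$, so it lies in $J$. Hence $\int_J\hat m\ge T/2\ge t/2$, which suffices.

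**Case 3: $m\le2T$ on $J$.** Here $\hat m\ge m/2$ on $J$, so it is enough to prove
$$\int_Jm\ge\frac{t}{20L}\max\{4,|J|\}.\tag{2}$$
Let $\psi$ be any continuous piecewise linear function with $0\le\psi(y)\le\min\{1,\mathrm{dist}(y,\mathbb R\setminus J)\}$. The derivative $K_i'$ jumps down by $2/L$ at each endpoint of $R_i$ and is continuous elsewhere. Away from the breakpoints, $K_i''$ equals $2/L^2$ where $0<d_i<L$ and equals $0$ otherwise. Integration by parts gives
$$\int\psi'K_i'=\frac2L\big(\psi(x_i-r_i)+\psi(x_i+r_i)\big)-\frac2{L^2}\int_{0<d_i<L}\psi .$$
Let $a_i=|J\cap R_i|$. If $z$ is an endpoint of $R_i$, then the open segment of length $\psi(z)$ that runs from $z$ into $R_i$ lies in $J\cap R_i$. Thus $\psi(z)\le a_i$. Also, $\int\psi K_i\le a_i+\int_{0<d_i<L}\psi$. Multiplying by $\ell_i$, summing over the agents, and using $L\ge2$, we obtain
$$\int\psi's'+\frac2{L^2}\int\psi s\ \le\ \Big(\frac4L+\frac2{L^2}\Big)\sum_i\ell_ia_i\ \le\ \frac5L\int_Jm.\tag{3}$$

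We now choose $\psi$, noting that $s(p)=s(q)=\theta t$.

- If $|J|\le4$, let $\psi$ have slope $(q-y_0)/|J|$ on $(p,y_0)$ and slope $-(y_0-p)/|J|$ on $(y_0,q)$. Its maximum is at most $|J|/4\le1$, so it is admissible. We have $\int\psi's'=s(y_0)-\theta t>t/L^2$, and (3) gives $\int_Jm\ge t/(5L)$.
- If $|J|>4$, let $\psi(y)=\min\{1,\mathrm{dist}(y,\mathbb R\setminus J)\}$. Then $\int\psi's'=s(p+1)+s(q-1)-2\theta t\ge0$ and $\int\psi s\ge\theta t(|J|-1)\ge\frac9{16}t|J|$. So (3) gives $\int_Jm\ge9t|J|/(40L)$.

In both cases (2) holds. ∎

The next lemma converts touching into welfare.

**Lemma 3.6.** *For every interval $Q$ of length at most $1/4$,*
$$\int_Q\hat m\,w\ \ge\ \frac18\Big(\int_Q\hat m\Big)^2.$$

*Proof.* Let $Q=[p,q]$. Call agent $i$ *left* if $x_i\le(p+q)/2$, and *right* otherwise. Let $\hat m^-$ and $\hat m^+$ be the contributions of the left and right agents to $m$, each capped at $T$. Since $\hat m\le\hat m^-+\hat m^+$, we may assume by symmetry that $\int_Q\hat m^-\ge\frac12\int_Q\hat m$.

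Suppose that a left agent $i$ touches $y\in Q$, and let $z\in[p,y]$. Then $r_i-(z-x_i)>y-z$ and $r_i-(x_i-z)>\frac12-\frac18>y-z$. By (1), her utility at $z$ is at least $\ell_i(y-z)$. Taking the supremum over $y$, her utility at any $z\in Q$ is at least $\ell_i|R_i\cap[z,q]|$. Summing over the left agents gives $w(z)\ge\int_z^q\hat m^-$. Consequently,
$$\int_Q\hat m\,w\ \ge\ \int_p^q\hat m^-(z)\int_z^q\hat m^-(y)\,dy\,dz=\frac12\Big(\int_Q\hat m^-\Big)^2\ \ge\ \frac18\Big(\int_Q\hat m\Big)^2. \qquad∎$$

Together, the two lemmas show that, up to a small error term, positions with score above $T$ have average welfare $\Omega(T/L)$.

**Lemma 3.7.** *We have*
$$\int\varphi_T\,w\ \ge\ \frac{T}{12800L}\Big(\int\varphi_T-\frac{2^{1-\beta}}{T}\sum_i\ell_i\Big).$$

*Proof.* Let $t$ and $J$ be as in Lemma 3.5. Cut $J$ into $\lceil4|J|\rceil\le5\max\{4,|J|\}$ pieces of length at most $1/4$. By Lemma 3.6, the Cauchy–Schwarz inequality and Lemma 3.5,
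$$\int_J\hat m\,w\ \ge\ \frac{(\int_J\hat m)^2}{40\max\{4,|J|\}}\ \ge\ \frac{t}{1600L}\int_J\hat m.$$
These components cover $\{s>t\}$. Hence, for every $t\in(0,T]$,
$$\int_{s>\theta t}\hat m\,w\ \ge\ \frac{t}{1600L}\int_{s>t}\hat m.\tag{4}$$

Now draw $t\in(0,T]$ from the distribution function $\Phi(a)=\min\{1,(a/T)^\beta\}$. Since $\theta^\beta=(1-1/\beta)^\beta\ge1/4$, for every $a\ge0$ we have
$$\Pr[\theta t<a]\le4\Phi(a),\qquad \mathbb E\big[t\cdot\mathbf 1\{t<a\}\big]\ge\frac T2\big(\Phi(a)-2^{-\beta}\big).$$
Taking expectations in (4) therefore gives
$$4\int\Phi(s)\,\hat m\,w\ \ge\ \frac{T}{3200L}\Big(\int\Phi(s)\,\hat m-2^{-\beta}\int\hat m\Big).$$
The lemma follows because $\Phi(s)\hat m=T\varphi_T$ and $\int\hat m\le\sum_i\ell_i|R_i|\le2\sum_i\ell_i$. ∎

*Proof of Theorem 3.2.* By Lemma 3.3, it remains to show that $\mathbb E[\mathrm{SW}]=\Omega(\mathrm{OPT}/L)$. Let $T_0=\mathrm{OPT}/(4k)$.

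**Case 1: $\lambda\int\varphi_{T_0}\le k/2$.** By covering the union of an optimal solution greedily from left to right, we obtain an optimal solution with at most $k$ unit intervals whose interiors are disjoint. Cut each of them into two halves. For a half $H$, let $v_H=\sum_i|I_i\cap H|$.

The halves with $v_H<T_0$ contribute at most $2kT_0=\mathrm{OPT}/2$ to the optimum. For any other half $H$ and any $y\in H$, we have $H\subseteq C(y)$. Hence $w(y)\ge v_H\ge T_0$, and $\varphi_{T_0}(y)=1$. It follows that $\int\varphi_{T_0}w\ge\mathrm{OPT}/4$, and Lemma 3.4 gives
$$\mathbb E[\mathrm{SW}]\ge\frac{\mathrm{OPT}}{32e(L+1)}.$$

**Case 2: $\lambda\int\varphi_{T_0}>k/2$.** By dominated convergence, $\int\varphi_T$ is continuous in $T$ and tends to $0$ as $T\to\infty$. Choose $T>T_0$ with $\int\varphi_T=k/(2\lambda)$.

The $k$ longest agents can be covered completely, so $\sum_i\ell_i\le(n/k)\mathrm{OPT}\le4nT$. Also, $2^\beta\ge16n/k$. The error term in Lemma 3.7 is thus at most $k/2\le k/(4\lambda)$. Lemmas 3.4 and 3.7 give
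$$\mathbb E[\mathrm{SW}]\ \ge\ \frac\lambda{2e}\cdot\frac{T}{12800L}\cdot\frac{k}{4\lambda}=\Omega\Big(\frac{kT}{L}\Big)=\Omega\Big(\frac{\mathrm{OPT}}L\Big). \qquad∎$$

## 4 Social Welfare: A Matching Lower Bound

We now show that Sparse-Plurality is optimal up to a constant factor, even under the weaker notion of truthfulness.

**Theorem 4.1.** *For unit-length agents and $k\le n$, every truthful-in-expectation mechanism has approximation ratio $\Omega(1+\sqrt{\log(n/k)})$ for the social welfare.*

The idea is to let a group of agents walk to the right in small steps, leaving one member behind at every integer. By truthfulness, a mechanism that serves the group early in its walk must keep giving it attention later. We take many independent copies of the group and make the late stages exponentially more likely, so that they use up this attention.

*Proof.* Let $g=\lfloor\sqrt{\log_2(n/k)/2}\rfloor$ and $b=g^2$. We prove a lower bound of $g/8$. Since every ratio is at least $1$, we may assume $g\ge2$. Then $kg2^{b+1}\le k2^{2b}\le n$.

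**The instances.** Take $k2^{b+1}$ *regions*, which are translates of $[0,g+1]$ at distance at least $2$ from each other. Assign $g$ agents to each region. Give all remaining agents fixed, pairwise disjoint intervals far from the regions.

Each region has a *state* $t\in\{0,\dots,b\}$. In state $t$, and in the coordinates of the region, the interval of its $j$-th agent starts at $\min\{j,t/g\}$, for $j=1,\dots,g$. The agents with $j\ge t/g$ form the *front* and share the interval $F_t=[t/g,t/g+1]$. Their number $f_t$ satisfies
$$f_t\le\min\{g,\ 1+(b-t)/g\}.$$
The other agents of the region have intervals with pairwise disjoint interiors. The states are drawn independently, with probabilities $\pi_t=2^t/(2^{b+1}-1)$.

**The optimum.** Divide the regions into $k$ batches of size $2^{b+1}$. Each batch contains a region in state $0$ with probability at least $1-1/e>1/2$. One covering interval earns welfare $g$ in such a region. Hence $\mathbb E[\mathrm{OPT}]\ge gk/2$.

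**The mechanism.** Fix a region, and let $X$ be the number of covering intervals that meet it. Define
$$P_t=\mathbb E[X\mid\text{state }t],\qquad U_t=\mathbb E\big[\,|F_t\cap C|\ \big|\ \text{state }t\big].$$
The expectations are over the other states and the randomness of the mechanism.

States $t$ and $t+1$ differ only in the agents with $j\ge(t+1)/g$. These agents all have interval $F_t$ in the first state and $F_{t+1}$ in the second. By Lemma 2.1 and the independence of the states,
$$U_{t+1}\ \ge\ \mathbb E\big[\,|F_{t+1}\cap C|\ \big|\ \text{state }t\big]\ \ge\ U_t-P_t/g.$$
The last step holds because $F_t\setminus F_{t+1}$ has length $1/g$ and is uncovered when $X=0$. Since $U_b\le P_b$, we get
$$U_t\le P_b+\frac1g\sum_{t'=t}^{b-1}P_{t'}.\tag{5}$$

The agents outside the front have total utility at most $X$. The expected welfare of the region is therefore at most $\sum_t\pi_t(P_t+f_tU_t)$. Our choice of $\pi$ gives
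$$\sum_t\pi_tf_t\le\pi_b\sum_{j\ge0}2^{-j}(1+j/g)\le3\pi_b,\qquad \sum_{t\le t'}\pi_t\le2\pi_{t'}.$$
Using (5) and $f_t\le g$, the expected welfare of the region is at most
$$\sum_t\pi_tP_t+3\pi_bP_b+2\sum_{t<b}\pi_tP_t\ \le\ 4\,\mathbb E[X].$$

Each covering interval meets at most one region. An interval that meets one of the remaining agents meets no region and earns welfare at most $1$. Summing, we obtain $\mathbb E[\mathrm{SW}]\le4k$, so the approximation ratio is at least $g/8$. ∎

## 5 Social Cost: Unequal Lengths and Multiple Intervals

For the welfare, neither unequal lengths nor multiple covering intervals make the optimal ratio asymptotically worse. For the social cost, each of them takes it from constant to nearly linear.

**Theorem 5.1.** *Let $n-k\ge8$. Every truthful-in-expectation mechanism has approximation ratio $\Omega((n-k)/\log(n-k))$ for the social cost in each of the following settings:*

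1. *$k\ge1$, and the known lengths may be unequal (two distinct lengths suffice);*
2. *$k\ge3$, and all lengths equal $1$.*

The proof uses a single *probe* agent whose interval protrudes by $\Delta$ beyond what the others need. She must be ignored when $\Delta$ is small and accommodated when $\Delta$ is large. To stop her from exaggerating, the mechanism has to punish large reports by leaving other parts of her interval uncovered. These parts also belong to a large group, the *wall*, which can escape most of the punishment by misreporting.

*Proof.* Suppose that the mechanism has a finite ratio $\rho$. Let
$$N=\lfloor(n-k)/4\rfloor\ge2,\qquad \eta=\rho/N,\qquad D=\lceil2\log_2N\rceil,\qquad \varepsilon=2^{-D}/(2N).$$
Let $h=1$ in the first setting and $h=3$ in the second. For $0\le\Delta\le1/(2N)\le1/4$, we define instances $A_\Delta$ and $B_\Delta$ that differ only in the position of the wall.

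| Agents | Number | Setting 1 | Setting 2 |
|---|---|---|---|
| anchor | $N$ | (absent) | $[-3,-2]$ |
| crowd | $N$ | $[-1,-1+\varepsilon]$ | $[-3+\varepsilon,-2+\varepsilon]$ |
| middle | at least $N$ | $[-\frac34,-\frac14]$ | $[-\frac32,-\frac12]$ |
| wall in $A_\Delta$ | $N$ | $W=[-\frac12,0]$ | $W=[-1,0]$ |
| wall in $B_\Delta$ | $N$ | $[-1,-\frac12]$ | $[-2,-1]$ |
| probe | $1$ | $W+\Delta$ | $W+\Delta$ |

There are also $k-h$ *remote* agents of length $|W|$, at distance at least $2$ from each other and from $[-3,1]$. The size of the middle group is chosen so that there are $n$ agents in total.

In a given instance, let $G$ be the union of the intervals of the anchor, crowd, middle and wall. Call an outcome *regular* if its social cost is less than $1/2$. Covering $[-h,0]$ and the remote agents shows that $\mathrm{OPT}\le\Delta$ in both $A_\Delta$ and $B_\Delta$. Therefore
$$\mathbb E|G\setminus C|\le\eta\Delta,\qquad \Pr[\text{the outcome is not regular}]\le2\rho\Delta\le\eta.\tag{6}$$

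In a regular outcome every remote agent meets a covering interval, so at most $h$ covering intervals meet $[-3,1]$. This has two consequences.

(a) *In a regular outcome for $A_\Delta$, the set $C\cap[0,1]$ is empty or an initial segment of $[0,1]$.* Indeed, $G\subseteq[-3,0]$ has measure at least $h-\frac12$. If a covering interval started in $[0,1]$, then at least $1/2$ of this measure would be uncovered.

(b) *In $B_\Delta$, and also in $A_\Delta$ for $\Delta=\varepsilon$, we have $\mathbb E|C\cap[0,\Delta]|\le2\eta\Delta$.* Indeed, for $z\in(0,\Delta)$ the points $z-1,\dots,z-h$ all lie in $G$. Fix a regular outcome. For almost every $z$, each covering interval contains at most one of the $h+1$ points $z,z-1,\dots,z-h$. So if $z$ is covered, one of the others is not. Integrating over $z$ gives $|C\cap[0,\Delta]|\le|G\setminus C|$, and the claim follows from (6).

**Step 1: The wall has small cost.** In $B_0$ the optimum is zero, so the probe's interval $W$ is covered almost surely. In $B_\Delta$, the probe can therefore secure cost at most $\Delta$ by reporting $W$. Her true interval consists of $W\cap(W+\Delta)$ and $[0,\Delta]$. Truthfulness and (b) imply that, in $B_\Delta$,
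$$\mathbb E\big|(W\cap(W+\Delta))\setminus C\big|\ \le\ \mathbb E|C\cap[0,\Delta]|\ \le\ 2\eta\Delta.$$
The rest of $W$ lies in the interval of the middle group. By (6), $\mathbb E|W\setminus C|\le3\eta\Delta$ in $B_\Delta$. The wall can turn $A_\Delta$ into $B_\Delta$ by a joint misreport, so Lemma 2.1 gives
$$\mathbb E|W\setminus C|\le3\eta\Delta\quad\text{in }A_\Delta.\tag{7}$$

**Step 2: The probe's relative cost decreases slowly.** Let $c(\Delta)$ be her expected cost in $A_\Delta$. Suppose that $2\Delta\le1/(2N)$ and that she reports $W+2\Delta$. Her true interval is contained in $W\cup[0,\Delta]$. By (a), regular outcomes satisfy $|[0,\Delta]\setminus C|\le\frac12|[0,2\Delta]\setminus C|$. Truthfulness, (6) and (7) give
$$c(\Delta)\le6\eta\Delta+\tfrac12c(2\Delta)+\eta\Delta,$$
that is,
$$\frac{c(\Delta)}\Delta\le\frac{c(2\Delta)}{2\Delta}+7\eta.\tag{8}$$

**Step 3: The two extremes.** By (b), $c(\varepsilon)/\varepsilon\ge1-2\eta$. On the other hand, $\mathrm{OPT}\le N\varepsilon$ in every $A_\Delta$. To see this, cover the remote agents together with $[-\frac34,\frac14]$ in the first setting, or with $[-3,-2]\cup[-\frac32,\frac12]$ in the second. Hence
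$$\frac{c(2^D\varepsilon)}{2^D\varepsilon}\le\frac{\rho N}{2^D}\le\eta.$$
Applying (8) $D$ times yields $1-2\eta\le\eta+7D\eta$. Thus $\rho\ge N/(7D+3)$. ∎

For $k=1$, this is nearly tight. The arXiv version of Deligkas et al. [2024] states a linear upper bound for Max-Length, which starts the covering interval at the left endpoint of a longest agent. That rule needs a modification: for $I_1=[\frac12,\frac34]$ and $I_2=[0,\frac18]$ it has cost $\frac18$, although the optimum is $0$. We keep their idea of giving priority to long agents, and let the shorter agents use the remaining freedom.

**Definition 5.2 (Longest-First).** Fix a report-independent order with $\ell_1\ge\dots\ge\ell_n$. Let $Y_j$ be the closed interval of points $y$ with $I_j\subseteq C(y)$. Set $S_1=Y_1$. For $j\ge2$, let $S_j$ be the set of points of $S_{j-1}$ that are closest to $Y_j$. Output $C(\min S_n)$.

**Theorem 5.3.** *For $k=1$, $n\ge2$ and known lengths of at most $1$, Longest-First is truthful and has approximation ratio at most $n-1$ for the social cost.*

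*Proof.* The cost of agent $j$ at $y$ is $\min\{\ell_j,\mathrm{dist}(y,Y_j)\}$. Agent $1$ has cost zero. An agent $j\ge2$ cannot affect $S_{j-1}$, which contains the output, and by reporting truthfully she obtains one of her best points in it. The mechanism is therefore truthful.

Each $S_j$ is either $S_{j-1}\cap Y_j$ or the endpoint of $S_{j-1}$ nearest to $Y_j$. By induction, $\max S_j\ge\min_{i\le j}\max Y_i$. Suppose that the output point $y$ is at distance $d>0$ from $Y_j$, say to its left; the other case is symmetric. Then $y=\max S_{j-1}$, so $\max Y_i\le y$ for some $i<j$.

The sets $Y_i$ and $Y_j$ are thus at distance at least $d$. Since $\ell_i\ge\ell_j$, these two agents have total cost at least $\min\{\ell_j,d\}$ in every outcome. Hence each agent other than the first has cost at most $\mathrm{OPT}$. ∎

## 6 Open Problems and Directions

**Long agents.** Sparse-Plurality relies on each agent touching at most one candidate. What is the optimal ratio for the welfare when the known lengths can be arbitrarily larger than the covering interval?

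**The remaining gaps for the social cost.** For one covering interval and unequal lengths of at most $1$, the optimal randomized ratio lies between $\Omega(n/\log n)$ and $n-1$. For unit lengths, we do not know whether $k=2$ admits a constant ratio, and we have no upper bound to accompany Theorem 5.1 for $k\ge3$.

**Higher dimensions.** The truthfulness argument of Lemma 3.3 carries over to bounded shapes in $\mathbb R^d$, but the analysis of level sets in Lemma 3.5 is one-dimensional. It would be interesting to know how the optimal ratio for the welfare depends on $d$.
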